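# The number of adaptation rates limits the suppression of oscillations in the symmetric rock-scissors-paper game when mistakes are rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who imitate one another at different rates can locally stabilize coexistence in the rock-scissors-paper game. We determine how far this mechanism can go with a fixed number $K\ge2$ of adaptation rates. The population is infinite and well mixed, a loss costs $1$, and a win pays $1-\delta$. For error-free imitation and small $\delta>0$, the smallest long-run amplitude that can be guaranteed from all interior initial states has exact order $\delta^{2K-2}$. The lower bound holds for all rates and class sizes, and an explicit population attains it. When mistakes occur at a small level $g>0$, the largest $\delta$ for which some population makes coexistence globally stable has exact order $g^{1/(2K-2)}$. Finally, consider a fixed heterogeneous population of error-free imitators whose classes start from a common state near, but not at, the equilibrium. As $\delta\to0$, each density ends up oscillating with half-width asymptotic to $\pi\delta/(12\nu)$, where $\nu$ is the squared coefficient of variation of the rates.

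## 1. Introduction

Three types that beat one another in a cycle occur among lizards and bacteria (Sinervo and Lively, 1996; Kerr et al., 2002). Their standard model is the rock-scissors-paper (RSP) game. If a loss costs more than a win pays, the replicator dynamics spiral away from the coexistence equilibrium (Zeeman, 1980; Hofbauer and Sigmund, 1998).

Several mechanisms counteract this instability. They include mutation (Mobilia, 2010), spatial variation in payoffs (Schreiber and Killingback, 2013), and unequal numbers of contacts (Masuda and Konno, 2006; Schütt and Claussen, 2010). Players can also be given filters for their payoffs, for which both stabilization and impossibility results are known near an equilibrium (Toonsi and Shamma, 2025; Abdelraouf et al., 2026).

The closest earlier work is that of Masuda (2008), whose players differ only in how often they imitate. For two classes of equal size, he showed by linearization that unequal rates stabilize the equilibrium of a nearly zero-sum symmetric game. His analysis requires that players sometimes copy less successful opponents. His simulations instead use proportional imitation (Schlag, 1998), which makes no such mistakes and is not covered by the linearization. To our knowledge, no bounds on the remaining oscillation have been obtained for this model.

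In this work, we optimize over all populations with at most $K$ rates. For a small instability $\delta$ and sufficiently rare mistakes, each additional rate can reduce the worst-case amplitude by a factor of order $\delta^2$, and no more.

The idea is as follows. A minority class of size $w$ damps an oscillation of amplitude $r$ with strength at most about $\min(r/w,w/r)$. It can therefore overcome the instability only when $r$ lies between $\delta w$ and $w/\delta$. The $K-1$ minority classes supply $K-1$ such intervals, and any gap between them sustains an oscillation. Section 3 makes this rigorous.

## 2. Model

### 2.1 Replicator dynamics

The payoff matrix is

$$
A=\begin{pmatrix}0&-1&1-\delta\\ 1-\delta&0&-1\\ -1&1-\delta&0\end{pmatrix},\qquad 0\le\delta<1 .
$$

Masuda's parameter $\epsilon$ equals $-\delta$. Let $p=(1/3,1/3,1/3)$ and $T=\{v:\sum_i v_i=0\}$. On $T$ we have $A=\frac\delta2I+(1-\frac\delta2)A_0$, where the zero-sum matrix $A_0$ acts as $\sqrt3$ times a rotation through a right angle. In particular, $v\cdot Av=\delta|v|^2/2$.

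For a vector $x$ of strategy densities, put $r=|x-p|$, using the Euclidean norm. Only payoff differences matter, so we use the centered payoffs $f=A(x-p)\in T$. The replicator vector field is $R_i(x)=x_i(f_i-x\cdot f)$. The classical function $V(x)=-\sum_i\log(3x_i)$ satisfies

$$
\nabla V\cdot R=\tfrac32\delta r^2. \tag{1}
$$

Near $p$, we have $V=\frac92r^2+O(r^3)$, and the gradient of $V$ along $T$ is $9(x-p)+O(r^2)$.

### 2.2 Extended replicator dynamics

An *imitation function* is a nondecreasing $G\ge0$ with $G(s)-G(-s)=s$. Its *mistake level* is $g=G(0)$, and we assume $g\le1$. Such a function is 1-Lipschitz and satisfies

$$
G(s)=s_++G(-|s|),\qquad 0\le G(-|s|)\le g, \tag{2}
$$

where $s_+=\max(s,0)$. Thus $g=0$ is proportional imitation. The smooth functions in Masuda's analysis have $g>0$.

A *population* consists of classes with sizes $w_k>0$, summing to one, and distinct adaptation rates $\beta_k>0$. Class $k$ has strategy distribution $y^k$, and $x=\sum_kw_ky^k$. With $G_{ij}=G(f_i-f_j)$, the dynamics are

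$$
\dot y^k=\beta_kQ(x)y^k,\qquad (Q(x)v)_i=x_i\sum_jG_{ij}v_j-v_i\sum_jG_{ji}x_j. \tag{3}
$$

Two classes of equal size give Masuda's equations, up to a rescaling of time and payoffs. Note that $Q(x)x=R(x)$.

A state is *interior* if every $y^k_i$ is positive, a property preserved by Eq. (3). We call the equilibrium $y^1=y^2=\dots=p$ *globally stable* if it is Lyapunov stable and attracts every interior state. The *residual amplitude* of a population is

$$
\mathcal A=\sup_{\text{interior initial states}}\ \limsup_{t\to\infty}r(t).
$$

An interior trajectory on which $x$ does not tend to $p$ fluctuates forever. Indeed, the bounded vector $\sum_k(w_k/\beta_k)y^k$ has derivative $R(x)$, so any limit of $x$ is $p$ or a vertex. Near a vertex, the component of this vector for the invading strategy increases, so it cannot tend to zero.

## 3. Analysis of the RSP games

### 3.1 Main results

Fix $K\ge2$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $K$.

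**Theorem 1.** *There are $c_*,\delta_0>0$ such that the following holds for $0<\delta<1$, every imitation function with $g\le c_*\delta^{2K-2}$, and every population with at most $K$ classes.*

*(a) The equilibrium is not globally stable.*

*(b) If $\delta\le\delta_0$, some interior trajectory satisfies $r(t)\ge c_*\delta^{2K-2}$ for all $t\ge0$.*

**Theorem 2.** *Consider the population*

$$
w_k=\sigma^{2k-3}\ \ (2\le k\le K),\qquad w_1=1-\sum_{k\ge2}w_k,\qquad \beta_k=1/w_k. \tag{4}
$$

*There are $c_1,c_2,\sigma_0>0$ such that, if $0<\sigma\le\sigma_0$, $\delta\le c_2\sigma$ and $g\le c_1\sigma^{2K-2}$, then $\mathcal A\le C\sigma^{2K-2}$. If moreover $g=c_1\sigma^{2K-2}$, the equilibrium is globally stable.*

The two theorems match. Taking $\sigma=\delta/c_2$, we obtain for small $\delta$ and $g\le c\,\delta^{2K-2}$ that

$$
\inf\mathcal A\asymp\delta^{2K-2},
$$

where the infimum is over populations with at most $K$ classes. Taking $\sigma=(g/c_1)^{1/(2K-2)}$, we obtain for every imitation function with small $g>0$ that

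$$
\sup\{\delta<1:\text{some such population has a globally stable equilibrium}\}\asymp g^{1/(2K-2)}.
$$

For a fixed population, we can also identify the leading constant. Let $\nu$ be the variance of the rates divided by their squared mean, both weighted by the class sizes.

**Theorem 3.** *Fix a population and let $g=0$.*

*(a) If $\delta>0$ and $x(0)\ne p$, then $\inf_{t\ge0}r(t)>0$.*

*(b) Suppose that $\nu>0$ and that all classes start from the same distribution, with $0<r(0)\le\delta$. As $\delta\to0$, the upper and lower limits of each $x_i(t)$ as $t\to\infty$ are*

$$
\frac13\pm\frac{\pi\delta}{12\nu}+O(\delta^2), \tag{5}
$$

*where the implied constant depends on the population.*

### 3.2 Dynamics of a group of classes

Let $Q_0(x)$ be $Q(x)$ with the explicit factors $x_i,x_j$ in Eq. (3) replaced by $1/3$. Then $Q_0p=f/3$, and

$$
\|Q\|\le C(r+g),\qquad \|Q-Q_0\|\le Cr(r+g),\qquad \|Q(x)-Q(x')\|\le C|x-x'|. \tag{6}
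$$

Splitting $G_{ij}$ into symmetric and antisymmetric parts gives, for $v\in T$,

$$
v\cdot Q_0v-\frac12\sum_if_iv_i^2=-\frac16\sum_{i<j}(G_{ij}+G_{ji})(v_i-v_j)^2\le-c(r+g)|v|^2. \tag{7}
$$

The inequality holds because $G_{ij}+G_{ji}\ge\max(g,|f_i-f_j|)$, and two of the three payoff differences are at least $cr$.

We also need

$$
v\cdot Q_0v\le-cg|v|^2\qquad(v\in T). \tag{8}
$$

To see this, label the strategies so that $\alpha=f_1-f_2$ and $\alpha'=f_2-f_3$ are nonnegative. By Eq. (2),

$$
3\,v\cdot Q_0v=-\alpha|v|^2-3\alpha'v_3^2-\sum_{i<j}G(-|f_i-f_j|)(v_i-v_j)^2 .
$$

If $\alpha\ge g/2$, the first term suffices. Otherwise $G(-\alpha)\ge g/2$, and one of $\alpha'$ and $G(-\alpha')$ is at least $g/2$, which again gives Eq. (8).

For a group $S$ of classes, define

$$
W=\sum_Sw_k,\qquad z=\sum_S\frac{w_k}{W}y^k,\qquad B=\sum_S\frac{w_k\beta_k}{W},\qquad Y=\sum_S\frac{w_k\beta_k}{WB}y^k .
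$$

Thus $z$ is the strategy distribution of the group, and $Y$ is the distribution among those members who are revising. Put $\zeta=z-p$ and $\mu=2(1-W)$. Then

$$
\dot z=BQ(x)Y,\qquad |x-z|\le\mu .
$$

Our first tool adapts the Lyapunov function for pairwise comparison dynamics (Smith, 1984; Hofbauer and Sandholm, 2009). Set

$$
\Gamma(s)=\int_0^sG,\qquad \phi_j=\frac13\sum_i\Gamma\big(f_i(z)-f_j(z)\big),\qquad \Psi=Y\cdot\phi .
$$

**Lemma 1.** *Suppose that $\min_iY_i\ge\kappa>0$, and let constants depend on $\kappa$. Then $c|\zeta|^2-Cg|\zeta|\le\Psi\le C|\zeta|(|\zeta|+g)$. If $g\le c_0|\zeta|$ for a small constant $c_0$, then $\Psi\asymp|\zeta|^2$ and*

$$
\dot\Psi=B\Big[\frac\delta2|\xi|^2+O(\mu|\zeta|+|\zeta|^3)\Big]+\sum_S\frac{w_k\beta_k^2}{WB}\,\phi\cdot Q(x)y^k, \tag{9}
$$

*where $|\xi|\asymp|\zeta|$. The last sum is $O\big(|\zeta|^2(|\zeta|+\mu)\max_S\beta_k\big)$.*

*Proof.* The bounds on $\Psi$ follow from $\Gamma(s)=s_+^2/2+O(g|s|)$. The gradient of $\Psi$ with respect to $f(z)$ is $\xi=Q_0(z)Y\in T$. It satisfies $|\xi|\le C|\zeta|$ and

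$$
\xi\cdot f=\frac13\sum_{i,j}Y_jG_{ij}(f_i-f_j)\ge c|\zeta|^2,
$$

with payoffs evaluated at $z$. Hence $|\xi|\asymp|\zeta|$. By Eq. (6), $\dot z=B[\xi+O(\mu+|\zeta|^2)]$. Substituting into $\dot\Psi=\xi\cdot A\dot z+\phi\cdot\dot Y$ gives Eq. (9). The last claim follows from $|\phi|\le C|\zeta|^2$ and Eq. (6). ∎

The next lemma controls $Y$ over arbitrarily long times, uniformly in the rates. In Lemmas 2 and 3, time is scaled so that $B=1$. We write $\beta_*=\max_S\beta_k\ge1$ and $\nu=\sum_S(w_k/W)(\beta_k-1)^2\le\beta_*$.

**Lemma 2.** *Suppose that all classes in $S$ start from the same distribution, that $|\zeta|\le\rho$ on $[0,t_1]$, that $\mu\le\rho$, and that $\beta_*\rho$ is sufficiently small. Then, on $[0,t_1]$,*

$$
Y=z+\nu(\zeta+\gamma),\qquad \gamma\in T,\qquad|\gamma|\le C\rho,\qquad|\dot\gamma|\le C\beta_*\rho(r+g).
$$

*In particular, $|Y-p|\le C\beta_*\rho$ and*

$$
\dot z=R(z)+\nu Q(x)(\zeta+\gamma)+O(\mu). \tag{10}
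$$

*Proof.* For a single class take $\gamma=0$. Otherwise we use the standard eigenvectors of a diagonal matrix modified by a rank-one term (Golub, 1973). Give $\mathbb R^S$ the inner product with weights $w_k/W$, and put $\psi^\lambda_k=\beta_k/(\beta_k-\lambda)$. Between each two consecutive rates there is a $\lambda$ with $\langle\psi^\lambda,1\rangle=0$. For these $|S|-1$ values, the identity

$$
\beta_k\psi^\lambda_k=\lambda\psi^\lambda_k+\beta_k \tag{11}
$$

gives $\langle\beta,\psi^\lambda\rangle=1$ and $\langle\beta\psi^\lambda,\psi^{\lambda'}\rangle=\lambda\langle\psi^\lambda,\psi^{\lambda'}\rangle+1$. The left side of the last equation is symmetric in $\lambda$ and $\lambda'$. Hence $1$ and the $\psi^\lambda$ form an orthogonal basis. With $N_\lambda=\langle\psi^\lambda,\psi^\lambda\rangle$, we get $\beta=1+\sum_\lambda\psi^\lambda/N_\lambda$ and $\nu=\sum_\lambda1/N_\lambda$.

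Define $\gamma_\lambda=\sum_S(w_k/W)\psi_k^\lambda y^k-\zeta\in T$. The formula for $Y$ holds with the convex combination $\gamma=\sum_\lambda\gamma_\lambda/(\nu N_\lambda)$. By Eq. (11) and the common start,

$$
\dot\gamma_\lambda=\lambda Q(x)(\zeta+\gamma_\lambda),\qquad\gamma_\lambda(0)=-\zeta(0).
$$

It remains to bound $\gamma_\lambda$. Let $U=\frac12\sum_i(1-3\lambda\zeta_i)\gamma_{\lambda,i}^2$, which is comparable to $|\gamma_\lambda|^2$. Equation (6) gives $\dot\zeta=f(x)/3+O\big((r+g)(\rho+|Y-p|)\big)$. Differentiating the weights in $U$ therefore produces the second term on the left of Eq. (7), and we obtain

$$
\dot U\le\lambda(r+g)|\gamma_\lambda|\Big\{C\rho-\big[c-C(\beta_*\rho+|Y-p|)\big]|\gamma_\lambda|\Big\}.
$$

As long as $|Y-p|$ is below a small constant $c'$, this implies $|\gamma_\lambda|\le C\rho$ for every $\lambda$. That bound gives $|Y-p|\le C\beta_*\rho<c'/2$. By continuity, both bounds hold throughout $[0,t_1]$. ∎

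We now average over one cycle, whose length is $\tau_0=2\sqrt3\pi$.

**Lemma 3.** *Under the hypotheses of Lemma 2, let $a=|\zeta(t)|>0$ for some $t\in[0,t_1]$, and suppose that $e=\delta+\beta_*\rho+(\mu+g)/a$ is sufficiently small. At times in $[0,t_1]$ within $\tau_0$ of $t$, the vector $\zeta$ is within $O(ea)$ of a uniform circular motion of radius $a$ and period $\tau_0$. Over any subinterval of $[0,t_1]$ of length $\tau_0$ containing $t$, the increment of $V(z)$ satisfies*

$$
\frac{\Delta V}{\tau_0}=\frac32\delta a^2-\frac{6\sqrt6}{\pi}\nu a^3+O\big(e(\delta+\nu\rho)a^2+\mu a\big). \tag{12}
$$

*Proof.* While $|\zeta|\le2a$, Eq. (10) reads $\dot\zeta=A_0\zeta/3+O(ea)$. This proves the first claim. Call the circular motion $\zeta^0$.

During the cycle, $\gamma$ stays within $O(e\rho)$ of a constant $\gamma^0$. Also $Q(x)=Q_*+O(ea)$, where $Q_*$ is $Q_0(p+\zeta^0)$ computed with $\delta=g=0$. By Eqs. (1) and (10),

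$$
\dot V=\tfrac32\delta a^2+9\nu\,\zeta^0\cdot Q_*(\zeta^0+\gamma^0)+O\big(e(\delta+\nu\rho)a^2+\mu a\big).
$$

The mean of $\zeta^0\cdot Q_*\gamma^0$ is a linear function of $\gamma^0\in T$ that is invariant under cyclic permutation, so it vanishes.

To average $\zeta^0\cdot Q_*\zeta^0$, we use Eq. (7). The term $\sum_if_i(\zeta^0_i)^2$ is odd and has mean zero. Write $\zeta^0_3=\sqrt{2/3}\,a\cos\vartheta$ and $\zeta^0_1-\zeta^0_2=\sqrt2\,a\sin\vartheta$. Since $f_1-f_2=3\zeta^0_3$, the pair $(1,2)$ contributes $-\frac16\cdot2\sqrt6\,a^3|\cos\vartheta|\sin^2\vartheta$. The mean of $|\cos\vartheta|\sin^2\vartheta$ is $2/(3\pi)$. The three pairs thus give $-2\sqrt6\,a^3/(3\pi)$, which proves Eq. (12). ∎

### 3.3 Amplitude in a fixed population

We prove Theorem 3. Let $S$ be the whole population, so that $\mu=0$, and let constants depend on the population.

Near $p$ we have $Y_i\ge\beta_{\min}/(4\beta_{\max})$. Lemma 1 gives $\Psi\asymp r^2$ and $\dot\Psi\ge c\delta r^2-Cr^3$. Hence $\Psi$ increases whenever $r$ is small and positive, which proves part (a).

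For part (b), put $r^*=\pi\delta/(4\sqrt6\,\nu)$, $\rho=2\max(\delta,r^*)$ and $a_n=\sqrt{2V(x(n\tau_0))}/3$. As long as $r\le\rho$, Lemma 3 applies with $e=O(\delta)$ and gives

$$
a_{n+1}=a_n\Big[1+\frac{2\sqrt6\,\tau_0\nu}{3\pi}(r^*-a_n)+O(\delta^2)\Big].
$$

The sequence grows geometrically below $r^*-C\delta^2$, decreases geometrically above $r^*+C\delta^2$, and takes steps of size $O(\delta^2)$. Therefore $r$ never reaches $\rho$, and eventually $r=r^*+O(\delta^2)$. On a circle of radius $r^*$, each coordinate has half-width $\sqrt{2/3}\,r^*=\pi\delta/(12\nu)$. ∎

An amplitude linear in the bifurcation parameter is a known feature of nonsmooth Hopf bifurcations (Simpson, 2018; Steinherr Zazo and Rademacher, 2020). Here the nonsmooth term is produced by the heterogeneity.

### 3.4 A gap between class sizes sustains an oscillation

We prove Theorem 1. Put $\chi=\theta\delta$, where $\theta$ is a small constant. List the class sizes as $m_1\ge m_2\ge\cdots$, followed by zeros. Let $h\ge1$ be the first index with $m_{h+1}\le\chi^{2h-1}$. Then $h\le K$. Let $H$ be the group of the $h$ largest classes.

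If $h=1$, this group obeys $\dot z=B[R(z)+O(\chi)]$. By Eq. (1), $\dot V>0$ on the curve $V(z)=1$ when $\theta$ is small. A trajectory starting with $V(z)>1$ therefore has $r\ge c$ forever, and both parts follow.

Suppose now that $h\ge2$, and put $r_1=\chi^{2h-2}\ge(\theta\delta)^{2K-2}$. By the choice of $h$,

$$
w_k>r_1/\chi\quad(k\in H),\qquad w_k\le\chi r_1\quad(k\notin H). \tag{13}
$$

For the group $H$, it follows that

$$
\mu\le2K\chi r_1,\qquad r_1\max_H\beta_k\le\chi B. \tag{14}
$$

By choosing $c_*$ last, we can make $g/r_1$ smaller than any required constant.

**Proof of part (a).** Suppose that the equilibrium is globally stable. Start all classes from a common point, and let $M=\sup_tV(z(t))$, where $z$ refers to $H$. Convergence is uniform on compact sets of interior initial states, so $M$ depends continuously on the starting point. It vanishes at $p$ and is unbounded. Hence $M=r_1^2$ for some starting point, and this supremum is attained at a finite time.

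On that trajectory $|\zeta|\le r_1$, so Lemma 2 applies with $\rho=r_1$. At the time of the maximum, Eqs. (1), (10) and (14) give $\dot V\ge B(c\delta-C\chi)r_1^2>0$. This is a contradiction. ∎

**Proof of part (b).** Start all classes from a common point with $r(0)=r_1$. We want to use Lemma 1 as a barrier, so we must show that the revising players do not become concentrated on one or two strategies. We claim that, along this trajectory,

$$
\min_iY^H_i\ge1/12\quad\text{whenever } r\le1/30, \tag{15}
$$

where $Y^H$ is the vector $Y$ of the group $H$.

Fix a small constant $\eta$, and let $\delta_0$ be small in terms of $\eta$. Number the classes of $H$ by increasing rate, choose $j$ maximizing $\eta^{-3j}w_j\beta_j$, and let $S=\{1,\dots,j\}$. Then:

- for $k\in H\setminus S$, we have $w_k\beta_k\le\eta^3w_j\beta_j$, and hence $w_k\le\eta^3w_j$;
- for $k\notin H$, Eq. (13) gives $w_k\le\chi^2w_j\le\eta^3w_j$;
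- for $k\in S$, we have $w_k\beta_k\le\eta^{-3K}w_j\beta_j$.

Until Eq. (15) is proved, group quantities refer to $S$, and time is scaled so that $B=1$. The three inequalities give

$$
\mu\le2K\eta^3w_j,\qquad \frac{\eta^{3K}}{2K}\le w_j\beta_j\le1,\qquad Y_i^H\ge Y_i/2. \tag{16}
$$

It suffices to show that $Y_i\ge1/6$ when $r\le1/30$.

If $\beta_j\le1.1$, then

$$
Y_i=\beta_jz_i-\sum_S\frac{w_k}W(\beta_j-\beta_k)y^k_i\ge z_i-0.1\ge\frac13-r-\mu-0.1\ge\frac16 .
$$

If $\beta_j>1.1$, then $\nu\ge w_j\beta_j^2/121$. Put $\rho=\eta/\beta_j\ge\eta w_j$. Equations (13) and (16) yield

$$
\mu\le2K\eta^2\rho,\qquad g\le r_1\le\frac{\chi\rho}\eta,\qquad \frac{\delta}{\nu\rho}\le\frac{C\delta}{\eta^{3K+1}},\qquad\frac{\mu}{\nu\rho^2}\le C\eta. \tag{17}
$$

In particular, $|\zeta(0)|=r_1\le\rho/10$. Suppose that $V(z)$ first reaches $\rho^2$ at time $t_1$. Then $|\zeta|\le\rho$ on $[0,t_1]$, and $a=|\zeta(t_1)|\ge\rho/3$. Lemma 3 applies with $e\le2\eta$, and its first claim shows that $t_1>\tau_0$.

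By Eq. (17), the term in $\nu a^3$ dominates all other terms of Eq. (12). Thus $V$ was larger at time $t_1-\tau_0$ than at $t_1$, which is impossible. Consequently $|\zeta|\le\rho$ forever, and Lemma 2 gives $|Y-p|\le C\eta$. This proves Eq. (15).

We now apply Lemma 1 to $H$, with $\kappa=1/12$. Since $\Psi\asymp|\zeta|^2$, there is a constant $L>1$, independent of $\theta$, such that $\Psi$ is larger whenever $|\zeta|=r_1$ than whenever $|\zeta|=r_1/L$. On the annulus $r_1/L\le|\zeta|\le r_1$, Eqs. (9), (14) and (15) give

$$
\dot\Psi\ge B(c\delta-C\chi)|\zeta|^2>0
$$

when $\theta$ is small. The trajectory therefore cannot cross this annulus inward. Hence $r\ge r_1/L-\mu\ge r_1/(2L)$ at all times. ∎

### 3.5 Geometrically decreasing class sizes attain the bound

We prove Theorem 2. The constants $c_1$, $c_2$ and $\sigma_0$ are taken small, in this order. In population (4), $\dot x=\sum_kQ(x)y^k$ and $|y^1-x|\le C\sigma$. Hence $|\dot x|\le C(r+g)$, and $r+g$ changes by a bounded factor in bounded time.

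**Rotation.** Suppose that $r>0$ and that $r/g$ is large. Then the polar angle of $x-p$ has bounded derivative. Call a time at which the two largest payoffs are equal a *switch*.

Consider the sector where $f_3$ is smallest and $|f_1-f_2|\le r/10$. Since $f_2-f_1=1-3x_3+O(\delta r)$, in this sector we have $y^1_3\ge1/4$ and $x_1+x_2\ge1/2$. Also $f_1-f_3\ge r$ and $f_2-f_3\ge r$. Therefore $\dot x_3\le Cg-r/8$, and

$$
\frac{d}{dt}(f_2-f_1)=-3\dot x_3+O(\delta r)\asymp r .
$$

The other two sectors are symmetric. Let $\alpha$ denote the gap between the two largest payoffs. We conclude that the best strategy changes only in the order $1\to2\to3\to1$, and that switches are separated by at least a constant $\tau_1$. At time $s\le\tau_1$ after a switch, the former best strategy is second, and $\alpha\asymp rs$.

If $r$ is also small, then $f\cdot\dot x=\sum_{k,i,j}y_j^kx_iG_{ij}(f_i-f_j)\ge cr^2$, because $y^1$ and $x$ are near $p$. Since $f=A_0(x-p)+O(\delta r)$, the angular velocity is then bounded below. Fix $\tau_2$ so that this velocity forces at least three switches in time $\tau_2$, and call an interval of length $\tau_2$ a *window*. In a window starting at $r=a>0$ with $a/g$ large, we have $r\asymp a$, and the facts above apply throughout.

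**A descent principle.** We use the following observation twice. Let $a_*\ge g$ be positive. Suppose that a function $F$ satisfies $r^2\le C(F+a_*^2)$, and that $F=O(a_*^2)$ whenever $r=O(a_*)$. Suppose also that $F$ falls by a fixed positive amount in every window starting with $r\ge a_*$. Then $\limsup r\le Ca_*$.

Indeed, divide time into consecutive windows. Since $F$ is bounded below, some window starts with $r<a_*$. Every such window ends with $F\le Ca_*^2$, and every other window decreases $F$.

**Step 1: reduction to amplitude $O(\sigma)$.** Write $z=y^1$, $y=y^2$ and $m=x-w_1z$. From Eq. (3),

$$
-w_1\frac{d}{dt}V(z)=\sum_{i,j}G_{ij}x_i\Big(\frac{z_j}{z_i}-1\Big).
$$

Substitute $x=w_1z+m$. The part due to $w_1z$ equals $-3w_1z\cdot f=-\frac32\delta r^2+3m\cdot f$. Using $3m\cdot f=\sum_{i,j}m_i(G_{ij}-G_{ji})$, we obtain

$$
w_1\dot V=\frac32\delta r^2-\sum_{i,j}m_iG_{ij}\frac{z_j}{z_i}+\sum_{i,j}m_iG_{ji}. \tag{18}
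$$

Suppose that $r\ge\sigma$, so that $g\le\sigma r$. Let $b$ be the best strategy, $\ell=f_b-y\cdot f\in[0,Cr]$, and $q=y_b/x_b$. Since $f_b\ge|f|/\sqrt6$ and $z\cdot f=O(\sigma r)$, we have $f_b-z\cdot f\ge r/2$.

The first sum in Eq. (18) is at least $\sigma\sum_i(y_i/z_i)(f_i-z\cdot f)_+$. Using $z_i\le1$ bounds this below by $\sigma(r/2-\ell)$. Keeping only $i=b$ bounds it below by $\sigma w_1qr/2$. The second sum is at most $2\sigma\ell+C\sigma^2r$. Averaging the two lower bounds gives

$$
w_1\dot V\le\sigma\big[3\ell-r(1+q)/5\big].
$$

Between switches, $\sigma\dot y_b\ge x_b\ell-gy_b$ and $\dot x_b\le Crx_b$. Hence $\sigma\dot q\ge\ell-C\sigma rq\ge\ell-rq/15$. Choose a constant $\Lambda$ with $3\ell\le\Lambda r/5$, and put $\hat q=\min(q,\Lambda)$. Considering $q<\Lambda$ and $q\ge\Lambda$ separately, we obtain

$$
w_1\dot V\le-\frac{\sigma r}5+3\sigma^2\frac{d\hat q}{dt}
$$

almost everywhere between switches.

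A window contains a bounded number of switches. If it starts at $r=a\ge C_1\sigma$, with $C_1$ large, then $w_1\Delta V\le-c\sigma a+C\sigma^2\le-\sigma^2$. Since $V(z)\ge c|z-p|^2$, the descent principle applies with $a_*=C_1\sigma$. Thus $r\le C\sigma$ for all large times.

**Step 2: reduction to amplitude $O(\sigma^{2K-2})$.** We may now assume that $x_i\ge1/4$ and that, for the whole population, $Y_i\ge1/(4K)$. Consider a window starting at $r=a\ge a_*:=\sigma^{2K-2}$. Because $g\le c_1a$, Lemma 1 applies and gives

$$
\dot\Psi\le C(\delta+a)a^2+\frac1K\sum_k\beta_k\,\phi\cdot Qy^k .
$$

We have $\phi\cdot Qy=\sum_{i,j}y_jx_iG_{ij}(\phi_i-\phi_j)$. Terms with $f_i\ge f_j$ are nonpositive, and the others are at most $Cga^2$. Moreover, $\phi_j-\phi_b\ge(f_b-f_j)^2/6$. Since $\beta_kg\le c_1\sigma$, it follows that

$$
\dot\Psi\le C(\delta+a+c_1\sigma)a^2-c\sum_k\beta_k\alpha^3(1-y_b^k). \tag{19}
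$$

Fix $k\ge2$, and write $y=y^k$ and $\beta=\beta_k$. We show that this class lags behind the best strategy after some switch. Let $t'<t''$ be the first two switches in the window, say $1\to2$ and $2\to3$. Each is followed by at least $\tau_1$ of the window. Between them, $\dot y_2\ge-\beta gy_2\ge-\sigma y_2$. So either $1-y_2(t')\ge1/2$, or $1-y_3(t'')\ge y_2(t'')\ge1/4$. By cyclic symmetry, it suffices to treat a switch $1\to2$ at which $1-y_2\ge1/4$.

For time $\tau_1$ after that switch, $f_2\ge f_1\ge f_3$. Hence

$$
\dot y_1\ge\beta\big[\tfrac14G_{13}y_3-(\alpha+g)y_1\big],\qquad \dot y_3\ge-\beta(G_{13}+\alpha)y_3 .
$$

Thus $\omega=y_1+y_3/4$ satisfies $\dot\omega\ge-\beta(\alpha+g)\omega$, and initially $\omega\ge1/16$. Recall that $\alpha\asymp as$ at time $s$ after the switch. It follows that $1-y_2\ge\omega\ge c$ for $s\le s_k:=\tau_1\min\{1,(\beta a)^{-1/2}\}$. Over the window, therefore,

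$$
\int\beta\alpha^3(1-y_b)\,dt\ge c\beta a^3s_k^4\ge ca^2\min\Big(\frac a{w_k},\frac{w_k}a\Big).
$$

Put $D(a)=\max_{k\ge2}\min(a/w_k,w_k/a)$. Integrating Eq. (19) gives

$$
\Delta\Psi\le a^2\big[C(c_1+c_2)\sigma+Ca-cD(a)\big].
$$

The intervals $[\sigma w_k,w_k/\sigma]$, $k\ge2$, cover $[a_*,1]$, so $D(a)\ge\sigma$. Since $a\le C\sigma$, the class $k=2$ also gives $D(a)\ge ca/\sigma$. Hence $\Delta\Psi\le-c\sigma a_*^2$. The descent principle, with the first bounds of Lemma 1, proves $\mathcal A\le C\sigma^{2K-2}$.

**Step 3: convergence.** Suppose that $g=c_1\sigma^{2K-2}=c_1\sigma w_K$. By Step 2, eventually $r\le C\sigma w_K$. Then $\|Q\|\le w_K$, and $r(r+g)$ is small compared with $g$. Put

$$
u=x-p,\qquad v^k=y^k-p,\qquad d^k=y^k-x,\qquad E=\sum_kw_k|d^k|^2 .
$$

We have $w_k\dot v^k=R+Qd^k$ and $\sum_kw_kd^k=0$. By Eqs. (6) and (8),

$$
\frac d{dt}\,\frac12\sum_kw_k^2|v^k|^2=u\cdot R+\sum_kw_k\,d^k\cdot Qd^k\le C(\delta+r)r^2-cgE .
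$$

As in hypocoercivity arguments (Villani, 2009), we add a cross term, $X=w_Kv^K\cdot A_0u$. Its derivative is

$$
\dot X=(R+Qd^K)\cdot A_0u+w_Kv^K\cdot A_0\Big(KR+\sum_kQd^k\Big).
$$

Here $R\cdot A_0u=r^2(1+O(\delta+r))$. Because $w_K$ is the smallest size, $|Qd^k|\le w_K|d^k|\le\sqrt{w_KE}$ and $w_K|v^K|\le w_Kr+\sqrt{w_KE}$. Hence $\dot X\ge r^2/2-Cw_KE$.

For a small constant $c_3$, the quadratic form

$$
\mathcal L=\frac12\sum_kw_k^2|v^k|^2-\frac{c_3g}{w_K}X
$$

is positive definite and satisfies

$$
\dot{\mathcal L}\le\Big[C(\delta+r)-\frac{c_3g}{2w_K}\Big]r^2-cgE. \tag{20}
$$

We have $g/w_K=c_1\sigma$, $\delta\le c_2\sigma$ and $r\le C\sigma^2$, so the bracket is at most $-c_1c_3\sigma/4$. Since $r^2+E=\sum_kw_k|v^k|^2$, the function $\mathcal L$ decays exponentially. Equation (20) also holds in a neighborhood of the equilibrium, which gives Lyapunov stability. ∎

## 4. Comparison with numerical results

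Masuda (2008) simulated 200 proportional imitators at $\delta=0.1$. Their rates were uniform on $[\bar\beta(1-\Delta_\beta),\bar\beta(1+\Delta_\beta)]$, for which $\nu=\Delta_\beta^2/3$.

For $\Delta_\beta=0.4$, the leading term of Eq. (5) gives a half-width of $0.49$. This exceeds $1/3$, so the cycle does not fit in the simplex, and he reports that the oscillation explodes. For $\Delta_\beta=0.8$, the half-width is $0.12$, and he reports coexistence.

This comparison is an extrapolation, since Theorem 3 is asymptotic and deterministic. In particular, the theorem does not account for the ripples that he observed at $\delta=0$.

## 5. Discussion

### 5.1 Summary of the results

For the symmetric RSP game with small instability and sufficiently rare mistakes, the best residual amplitude with $K$ rates has order $\delta^{2K-2}$. For a small positive mistake level $g$, the largest instability that can be overcome globally has order $g^{1/(2K-2)}$. Two rates therefore reach $\delta\asymp\sqrt g$ and no further, however unequal they are.

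A population attaining both orders consists of a slow majority and successively smaller, faster minorities. Every class in it has the same total revision rate.

### 5.2 Local stability does not reveal the limit

Let $\delta$ be small and $0<g\le c_*\delta^2$. Take population (4) with $K=2$ and $w_2=g/(C\delta)$, where $C$ is large. The calculation leading to Eq. (20) remains valid near the equilibrium and shows that it is locally exponentially stable. Two rates thus suffice for local stability at arbitrarily small positive $g$.

By Theorem 1, the same population has a trajectory that stays at distance at least $c_*\delta^2$ from the equilibrium. Whether the oscillation disappears then depends on the initial state, which a linear analysis cannot detect.

### 5.3 Finite populations and skewed games

Our constants depend on $K$, and we have not optimized them. The smallest class in Eq. (4) has size $\sigma^{2K-3}$, so the construction concerns large populations. We have not treated demographic noise or skewed RSP games, in which the cyclic symmetry used in Lemma 3 is absent.
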